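\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The price of anticipation in panel vector autoregressions with external instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An instrumented panel vector autoregression tolerates an instrument that anticipates future policy shocks, because it assumes that the shock is invertible. This paper determines how far that tolerance extends. I derive the sharp set of impulse responses compatible with the autocovariances when neither invertibility nor lead exogeneity is imposed, assuming regular spectra and responses without a common zero. If the squared coherence between the instrument and the variables is a constant $R^2$, the one-period response is identified exactly up to $\pm\pi^{-1}\log(1/R^2)$ times the impact response. The same set limits inference when invertibility holds but the lags may be long. In Gaussian panels of independent units with $N$ proportional to $T$, the shortest expected length of a uniformly valid $1-\alpha$ confidence set, at a fixed model with a noisy instrument, tends to zero if the lag order is at most $(1-\varepsilon)T$. It tends to $1-\alpha$ times the length of the identified set if the order may reach $(1+\varepsilon)T$. Finally, with a known lag order and Gaussian common shocks in a shift-share design, anticipation lowers the worst-case limiting coverage of two-way clustered 95\% Anderson-Rubin sets to 83.4\%.
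\end{abstract}

\section{Introduction}

There are two standard ways of turning an external instrument into an impulse response. Local projections (LP-IV) need lead exogeneity: the instrument must carry no information on future policy shocks. Vector autoregressions need invertibility: the shock must be a function of current and past data \citep{SW}. \citet{Pala} develops the second approach for panels (PVAR-IV), and lists among its advantages that the instrument may anticipate the policy. Yet anticipation is also a leading reason for invertibility to fail \citep{LWY}. It therefore matters what is left when neither condition is available, and whether anticipation is costless when invertibility does hold.

First, I characterize the responses compatible with the autocovariances when both conditions are dropped. I retain one implication of an invertible VAR, namely that the response functions have no common zero, and I show that it cannot be omitted. Under regularity conditions on the spectra, the identified set is governed by the squared coherence $R^2$ between the instrument and the variables. For constant $R^2$, the one-period response lies in an interval whose half-length is $\pi^{-1}\log(1/R^2)$ times the absolute impact response. The present value at discount factor $\beta$ is identified up to a factor $R^{\pm(2/\pi)\arcsin\beta}$. These bounds are sharp.

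Second, I show that the set binds in two situations in which every unit is invertible. If units respond differently to the other shocks, pooled autocovariances reveal no more than the set, even when all units respond identically to the policy. PVAR-IV and LP-IV can then agree at every horizon and both have the wrong sign at horizon one. If units are homogeneous, independent and Gaussian, and $N$ is proportional to $T$, the optimal confidence set jumps from a point to the whole identified set as the admissible lag order passes from $(1-\varepsilon)T$ to $(1+\varepsilon)T$. Under lead exogeneity there is no such jump.

Third, I take the lag order as known and study the two-way clustered Anderson-Rubin (AR) sets of \citet{Pala} in a Gaussian shift-share design driven by common shocks. If a share $\vartheta$ of the variance of the instrument is news about future shocks, the true variance can be up to $1+\sqrt\vartheta$ times the estimated one. This constant is also sharp.

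The closest work is \citet{PMW}, who drop invertibility and bound variance decompositions by applying errors-in-variables inequalities at each frequency. I use the same inequalities, which also appear in the dynamic errors-in-variables literature \citep{AD}. In \citet{PMW} the instrument is lead exogenous, the unknown is one scale factor, and normalized responses are point identified. Here the unknown is a filter, and it changes the shape of the response. \citet{MAR} allow correlation with leads and lags of invertible shocks but keep the target shock invertible, and \citet{HN} relax the validity of the proxies within a structural VAR. I am not aware of earlier sharp bounds on responses without either condition. That unrestricted lags can defeat uniform inference goes back to \citet{Sims}, \citet{Faust} and \citet{Potscher}, and that pooling heterogeneous dynamics creates bias goes back to \citet{PS}. The contribution here is the exact size of the loss, which is finite and depends on the strength of the instrument.

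Section~\ref{sec:frame} presents the framework and Section~\ref{sec:ass} the assumptions. Section~\ref{sec:id} treats identification, Section~\ref{sec:inf} treats inference, and Section~\ref{sec:con} concludes. All proofs are in the supplementary material.

As for notation, $e_j$ is the $j$-th unit vector, $^*$ the conjugate transpose, $L$ the lag operator and $|I|$ the Lebesgue measure of $I$. A function on the unit circle is also read as a function of $\omega$ through $z=e^{i\omega}$, and inequalities between such functions hold almost everywhere. I write $\av{g}=(2\pi)^{-1}\int_{-\pi}^{\pi}g\,d\omega$, and $g^+$, $g^-$ for the positive and negative parts of $g$.

\section{Causal framework\label{sec:frame}}

For units $i=1,\dots,N$ and periods $t=1,\dots,T$, let $x_{it}$ collect $m\geq2$ variables, the first of which is the policy $W_{it}$, and let $Z_{it}$ be a scalar instrument. The model is
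\begin{equation}
x_{it}=\mu_i+\sum_{h\geq0}\Theta_h\eta_{i,t-h}+n_{it},\qquad
Z_{it}=\sum_{r\in\mathbb Z}\kappa_r\eta_{i,t+r}+v_{it},\label{eq:model}
\end{equation}
with real, square summable coefficients. Here $\eta_{it}$ is the policy shock, $n_{it}$ the contribution of any number of other shocks, and $v_{it}$ the noise in the instrument. Lead exogeneity would require $\kappa_r=0$ for $r>0$. Put $\Theta(z)=\sum_h\Theta_hz^h$ and $\kappa(z)=\sum_r\kappa_rz^r$. The target is the response to a shock that moves the policy by one unit,
\[
\Psi(z)=\Theta(z)/e_1'\Theta_0 .
\]
Its $j$-th entry is $\Psi_j(z)=\sum_h\Psi_{j,h}z^h$, and $b=\Psi(0)$ is the impact vector.

Let $f_x$ and $f_Z$ be the spectral densities, scaled so that white noise of unit variance has density one. Let $G(z)=\sum_h\cov(x_{i,t+h},Z_{it})z^h$. The squared coherence and its logarithmic counterpart are
\[
R^2=G^*f_x^{-1}G/f_Z,\qquad \Lambda=\log(1/R^2).
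\]
Both are observable functions of the frequency. In an invertible VAR with $Z_{it}=\kappa_0\eta_{it}+v_{it}$ and white noise $v_{it}$, the coherence is constant, and $R^2$ is the fit of the regression of the instrument on the VAR innovations.

\section{Assumptions\label{sec:ass}}

\begin{assumption}[Exogeneity]\label{a:exo}
The processes $\eta_{it}$, $n_{it}$ and $v_{it}$ have mean zero, are stationary, and are mutually uncorrelated at all leads and lags. The shock $\eta_{it}$ is white noise with unit variance, and $e_1'\Theta_0\neq0$.
\end{assumption}

This keeps the orthogonality conditions of Assumption~5 in \citet{Pala} and omits the requirement that the shocks be recoverable from current and past data. It gives
\begin{equation}
f_x=\Theta\Theta^*+f_n,\qquad f_Z=|\kappa|^2+f_v,\qquad G=\Theta\kappa.\label{eq:moments}
\end{equation}

\begin{assumption}[No common zero]\label{a:zero}
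$\inf_{|z|<1}\|\Theta(z)\|>0$.
\end{assumption}

Every stable structural VAR satisfies Assumption~\ref{a:zero}. If $\Theta$ is continuous on the closed disk, the assumption fails only when all $m$ response functions vanish at the same point. It does not restrict the number or the size of the other shocks.

\begin{assumption}[Regularity and relevance]\label{a:reg}
The density $f_Z$ and the eigenvalues of $f_x$ are bounded and bounded away from zero, and $R^2$ is bounded away from zero.
\end{assumption}

The identified set is the set of all $\Psi$ generated by structures that satisfy Assumptions~\ref{a:exo} and~\ref{a:zero} and reproduce $(f_x,f_Z,G)$. For independent Gaussian units, these functions and the unit means determine the distribution of the panel, so no estimator can learn more.

The lower bounds for invertible panels use a much smaller model.

\begin{defn}[Gaussian PVAR]\label{d:pvar}
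A Gaussian PVAR of order $p$ has independent units with $A(L)(x_{it}-\mu_i)=\xi_{it}$. The $\xi_{it}$ are independent $N(0,I_m)$, the policy shock is $\eta_{it}=e_1'\xi_{it}$, and $A$ is a real matrix polynomial of degree at most $p$ that is nonsingular on $|z|\leq1$. The instrument follows~\eqref{eq:model}, with $\kappa(z)$ a polynomial and $v_{it}$ stationary, Gaussian and independent of the shocks. The class $\mathcal P_K(p)$ consists of those for which $f_Z$ and the eigenvalues of $f_x$ lie in $[1/K,K]$, $R^2\geq1/K$, and $|\cov(W_{it},Z_{it})|\geq1/K$. A \emph{benchmark} is a fixed $P_0\in\mathcal P_{K_0}(p_0)$ with $f_Z$ continuous and $R^2<1$ at every frequency.
\end{defn}

In this class the shock is invertible and the instrument is strong. The instrument may anticipate future shocks, but it is uncorrelated with past ones.

\section{Identification\label{sec:id}}

For a bounded, real and even function $\ell(\omega)$, put $\ell_r=\av{\ell\cos r\omega}$ and
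\[
E_\ell(z)=\exp\Bigl(\sum_{r\geq1}\ell_rz^r\Bigr).
\]
This is the Kolmogorov factor of the spectral density $e^\ell$. It satisfies $E_\ell(0)=1$, and $e^{\ell_0}|E_\ell|^2=e^\ell$ on the circle. Define also
\[
a=\Theta^*f_x^{-1}\Theta,\qquad \Psi^\circ=\Psi E_{-\log a}.
\]
At each frequency, $a\leq1$ is the share of the shock that the whole path of $x_{it}$ explains.

\begin{thm}[Identified set]\label{t:set}
Under Assumptions~\ref{a:exo} to~\ref{a:reg}, $\Psi^\circ$ is point identified, and the identified set for $\Psi$ is
\[
\bigl\{\Psi^\circ E_{-\ell}:\ \ell\text{ even},\ 0\leq\ell\leq\Lambda\bigr\}.
\]
If $G$ has no negative powers and $\inf_{|z|<1}\|G(z)\|>0$, then
\[
\Psi^\circ=\frac{G}{e_1'G(0)}\,E_{-\log(G^*f_x^{-1}G)}.
\]
\end{thm}

The coherence falls short of one because the variables measure the shock with error, and so does the instrument. The data do not reveal how the total loss $\Lambda$ is divided between the two, and $\ell$ is the part assigned to the variables. A constant $\ell$ only rescales the shock. An $\ell$ that varies with the frequency changes its timing. If the data come from an invertible PVAR, then $a\equiv1$ and $\Psi^\circ$ is the PVAR-IV estimand.

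All members of the set share the impact vector $b$. The next result describes the later horizons. Let $I_{j,h}$ be the identified set for $\Psi_{j,h}$.

\begin{thm}[Sharp bounds]\label{t:bounds}
Suppose Assumptions~\ref{a:exo} to~\ref{a:reg} hold.
\begin{enumerate}
\item[(a)] $I_{j,1}$ is a closed interval with midpoint $\Psi^\circ_{j,1}-\tfrac12b_j\av{\Lambda\cos\omega}$ and length $|b_j|\av{\Lambda|\cos\omega|}$. If $R^2$ is constant, its endpoints are
\[
\Psi^\circ_{j,1}\pm\frac{|b_j|}{\pi}\log\frac1{R^2}.
\]
\item[(b)] For $0<\beta<1$, let $g_\beta=\sum_{r\geq1}\beta^r\cos r\omega$. The identified set for the present value $\Psi_j(\beta)$ is $\Psi_j^\circ(\beta)$ times $[e^{-\av{\Lambda g_\beta^+}},e^{\av{\Lambda g_\beta^-}}]$. If $R^2$ is constant, this interval of factors is
\[
\bigl[R^{(2/\pi)\arcsin\beta},\ R^{-(2/\pi)\arcsin\beta}\bigr].
\]
\item[(c)] For every $h\geq1$, $I_{j,h}$ is a compact interval. It is a point if and only if $R^2\equiv1$ or $\Psi^\circ_{j,0}=\dots=\Psi^\circ_{j,h-1}=0$. Each endpoint is attained at some $\ell=\Lambda\,1\{Q>0\}$, where $Q$ is a cosine polynomial of degree at most $h$.
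\item[(d)] If the competing structures need not satisfy Assumption~\ref{a:zero} and $b_j\neq0$, every real value of $\Psi_{j,1}$ is compatible with $(f_x,f_Z,G)$.
\end{enumerate}
\end{thm}

With constant coherence, the half-length in part (a) is $0.22|b_j|$ at $R^2=0.5$ and $0.73|b_j|$ at $R^2=0.1$. Even a response that appears not to decay, $\Psi^\circ_{j,1}=b_j\neq0$, can have either sign once $R^2<e^{-\pi}\approx0.043$. In contrast, the sign of every present value is identified. Part (c) reduces the computation at horizon $h$ to the choice of at most $h$ switching frequencies in $(0,\pi)$.

One may be confident that each unit is invertible. This knowledge does not help a method that pools second moments.

\begin{thm}[Pooling]\label{t:pool}
Let $P_0$ be a benchmark and let $\lambda$ be an interior point of its interval $I_{j,h}$. There are two Gaussian PVARs of finite order that have the same $\Theta$, with $\Psi_{j,h}=\lambda$, and whose autocovariances of $(x_{it},Z_{it})$ average to those of $P_0$ at every lag.
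\end{thm}

For example, let the benchmark be a VAR(1) with coefficient matrix $I_m/4$, and let $Z_{it}=0.3\,\eta_{it}+v_{it}$ be white noise with unit variance. The construction in Lemma~\ref{l:alt}, with $d(z)=2.2+1.1z$, gives two invertible VAR(2) models that share the response
\[
\Psi(z)=\frac{b}{(1-z/4)(1+z/2)}.
\]
Suppose half of the units follow each model. In population, the pooled residuals and the instrument are serially uncorrelated, and they are correlated with each other only at the same date. The estimands of LP-IV and of PVAR-IV with any number of lags equal $4^{-h}b$ at every horizon. Both report $b/4$ after one period, while the response of every unit is $-b/4$.

\section{Estimation and inference\label{sec:inf}}

I first return to homogeneous panels and allow arbitrary procedures. Fix $j$, $h$, $\alpha\in(0,1)$ and a benchmark $P_0$. Let
\[
\mathcal L_{NT}(K,p)=\inf\Bigl\{\E_{P_0}|\mathrm{CS}|:\ P\bigl(\Psi_{j,h}(P)\in\mathrm{CS}\bigr)\geq1-\alpha\ \text{ for all }P\in\mathcal P_K(p)\Bigr\},
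\]
where CS ranges over confidence sets, possibly randomized, based on the $NT$ observations.

\begin{thm}[Lag threshold]\label{t:lag}
Let $K\geq2K_0^2$, let $N/T$ converge to a positive finite limit as $T\to\infty$, and let $p=p_T\geq p_0$.
\begin{enumerate}
\item[(a)] If $p\leq(1-\varepsilon)T$ for some $\varepsilon>0$, then $\mathcal L_{NT}(K,p)\to0$.
\item[(b)] If $(p-T)/\log T\to\infty$, then $\mathcal L_{NT}(K,p)\to(1-\alpha)\,|I_{j,h}|$.
\end{enumerate}
\end{thm}

In case (b), the assumption of invertibility does not shorten the limiting set at all relative to Theorem~\ref{t:set}. The loss occurs at every benchmark, including a VAR(1) whose instrument does not anticipate anything. It is due to allowing anticipation. If $\kappa$ were known to be constant, the response would equal $\cov(e_j'x_{i,t+h},Z_{it})/\cov(W_{it},Z_{it})$, which is consistently estimable uniformly in $p$. The least favorable models have uniformly bounded spectra but contain lags longer than the panel, so they obey no mixing bound that is uniform in $T$. The theorem therefore does not conflict with Proposition~1 of \citet{Pala}, where $p$ is fixed.

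Anticipation also has a cost when $p$ is fixed and known. Consider the shift-share design
\begin{equation}
x_{it}=\mu_i+s_ix_t,\qquad Z_{it}=s_iZ_t.\label{eq:ss}
\end{equation}
The exposures $s_i$ are nonrandom and bounded, with cross-sectional variance bounded away from zero. The pair $(x_t,Z_t)$ is distributed as one unit of a fixed Gaussian PVAR of order $p$, with mean zero, $\cov(W_t,Z_t)\neq0$, and $v_t$ a finite moving average. Its \emph{news share} is $\sum_{r\geq1}\kappa_r^2/\var(Z_t)$.

Let $\tilde x_t$ be the reduced-form innovation, $\Gamma=\E[\tilde x_tZ_t]$, and $C_h$ the reduced-form moving average matrices. The procedure of \citet[Section~5]{Pala} removes unit and period effects, applies the half-panel jackknife to the VAR coefficients, and retains $\lambda$ when
\[
\bigl[(e_j'\hat C_h-\lambda e_1')\hat\Gamma\bigr]^2\leq\chi^2_{1,1-\alpha}\,\hat\sigma^2(\lambda).
\]
Here $\hat\sigma^2(\lambda)$ is the delta-method variance based on $\hat V_{\rm unit}+\hat V_{\rm period}-\hat V_{\rm het}$, with negative eigenvalues replaced by zero. This is a panel version of the sets of \citet{MOSW}.

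\begin{thm}[Worst-case coverage]\label{t:cover}
Let $N,T\to\infty$ and $\vartheta\in[0,1]$. Consider all designs~\eqref{eq:ss} with news share at most $\vartheta$, and all $(j,h)$ with $e_j'C_h\neq\Psi_{j,h}e_1'$. The infimum of the limiting coverage of the AR set is
\[
\Pr\bigl\{(1+\sqrt\vartheta)\,\chi_1^2\leq\chi^2_{1,1-\alpha}\bigr\}.
\]
It is approached by bivariate VAR(1) models at $h=1$ in which $Z_t$ is serially independent.
\end{thm}

At the nominal level of 95\%, the infimum is 89.0\% for $\vartheta=1/4$, 86.6\% for $\vartheta=1/2$ and 83.4\% for $\vartheta=1$. The cause is the product of a current non-policy shock and a future policy shock. This product enters the moment for $\Gamma$ at the earlier date and the moment for the VAR coefficients at the later date, so neither cluster records the covariance. Assumption~6(ii) of \citet{Pala} excludes such covariances. The theorem shows that, under anticipation, this assumption does not follow from serial independence of the common shocks. In these designs, doubling the critical value restores limiting coverage, and no smaller multiple does. A covariance estimator that allows correlation across periods \citep{DK} is the natural alternative.

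\section{Conclusions\label{sec:con}}

The robustness of PVAR-IV to anticipating instruments rests on invertibility, common dynamics and a limit on the lag order. Under the conditions stated above, giving up any one of the three can leave a whole interval of responses, whose length is determined by the coherence of the instrument and the earlier responses. The impact vector and the signs of present values remain identified. When all three hold, anticipation can still lower the coverage of two-way clustered 95\% sets to 83.4\%. The bounds concern second moments and Gaussian panels, and they leave open what restrictions on higher moments could add.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelem}{S\arabic{lem}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large Supplementary material\end{center}

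\section{Proofs}

The unit index is omitted where it plays no role.

\begin{proof}[Proof of Theorem~\ref{t:set}]
By~\eqref{eq:moments}, $\Theta\Theta^*\leq f_x$ on the circle. Since $\Theta$ has square summable coefficients, it is then bounded on the disk. Moreover $R^2=a\,|\kappa|^2/f_Z$, and both factors are at most one. Hence $a$ and $|\kappa|$ are bounded away from zero.

Step 1 (necessity). Let $(\tilde\Theta,\tilde\kappa)$ be another admissible structure. On the circle $\tilde\Theta=k\Theta$ with $k=\kappa/\tilde\kappa$. For any two entries $j$ and $l$, the bounded analytic function $(e_j'\Theta)(e_l'\tilde\Theta)-(e_l'\Theta)(e_j'\tilde\Theta)$ has zero boundary values, so it vanishes on the disk. Since $\Theta$ has no zero, $k$ extends analytically to the disk, with $\tilde\Theta=k\Theta$ and real coefficients.

By Assumption~\ref{a:zero}, $|k|=\|\tilde\Theta\|/\|\Theta\|$ is bounded and bounded away from zero. Thus $\log|k|$ is a bounded harmonic function, and it equals the Poisson integral of its boundary values. This gives $k=k(0)E_{\log|k|^2}$. Consequently
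\[
\tilde\Psi=\Psi E_{\log|k|^2},\qquad \tilde a=|k|^2a,\qquad \tilde\Psi E_{-\log\tilde a}=\Psi^\circ.
\]
So $\Psi^\circ$ is identified, and $\tilde\Psi=\Psi^\circ E_{-\ell}$ with $\ell=-\log\tilde a$. Since $R^2\leq\tilde a\leq1$, we have $0\leq\ell\leq\Lambda$.

Step 2 (sufficiency). Given such an $\ell$, put $g=-\ell-\log a$ and $k=e^{g_0/2}E_g$. Both $k$ and $1/k$ are bounded and analytic on the disk, and $|k|^2=e^{-\ell}/a$ on the circle. Set $\tilde\Theta=k\Theta$ and $\tilde\kappa=\kappa/k$. Then
\[
\tilde\Theta^*f_x^{-1}\tilde\Theta=e^{-\ell}\leq1,\qquad |\tilde\kappa|^2/f_Z=R^2e^\ell\leq1.
\]
Hence $f_x-\tilde\Theta\tilde\Theta^*$ and $f_Z-|\tilde\kappa|^2$ are spectral densities of real processes. Take $\tilde\eta$ to be Gaussian white noise, and take $\tilde n$ and $\tilde v$ to be Gaussian with these densities, all three independent. This structure satisfies Assumptions~\ref{a:exo} and~\ref{a:zero}, reproduces~\eqref{eq:moments}, and has response $\Psi E_g=\Psi^\circ E_{-\ell}$.

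Step 3 (the formula). Under the stated condition, the argument of Step 1 applies with $G$ in place of $\tilde\Theta$ and gives $G/e_1'G(0)=\Psi E_{\log|\kappa|^2}$. The formula follows from $G^*f_x^{-1}G=|\kappa|^2a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bounds}]
For a bounded even $g$, the functional $\av{\ell g}$ ranges over $[-\av{\Lambda g^-},\av{\Lambda g^+}]$ as $\ell$ ranges over $0\leq\ell\leq\Lambda$.

(a) The coefficient of $z$ in $\Psi_j^\circ E_{-\ell}$ is $\Psi^\circ_{j,1}-b_j\av{\ell\cos\omega}$, and $\av{|\cos\omega|}=2/\pi$.

(b) We have $E_{-\ell}(\beta)=e^{-\av{\ell g_\beta}}$ and $g_\beta=\beta(\cos\omega-\beta)/(1-2\beta\cos\omega+\beta^2)$. This function has mean zero and is positive exactly for $|\omega|<\omega_0=\arccos\beta$. Therefore
\[
\av{g_\beta^-}=\av{g_\beta^+}=\frac1\pi\sum_{r\geq1}\frac{\beta^r\sin r\omega_0}{r}
=\frac1\pi\arctan\frac{\beta\sin\omega_0}{1-\beta\cos\omega_0}=\frac{\arcsin\beta}{\pi}.
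\]

(c) Let $F_h(\ell)$ be the coefficient of $z^h$ in $\Psi_j^\circ E_{-\ell}$. It is a polynomial in $(\ell_1,\dots,\ell_h)$. The feasible $\ell$ form a convex and weakly compact subset of $L^2$, so $I_{j,h}$ is a compact interval. If $\Lambda\equiv0$ or $\Psi^\circ_{j,0}=\dots=\Psi^\circ_{j,h-1}=0$, then $F_h$ is constant on this set and there is nothing more to prove.

Otherwise, the derivative of $F_h$ at $\ell$ in the direction $\delta$ is $-\av{\delta Q_\ell}$, where
\[
Q_\ell=\sum_{r=1}^hF_{h-r}(\ell)\cos r\omega .
\]
Multiplication by $E_{-\ell}$ preserves the first nonzero coefficient of $\Psi_j^\circ$. So $Q_\ell$ is not the zero polynomial, and it has finitely many zeros. By the first-order condition, a minimizer $\ell$ maximizes $\av{\ell'Q_\ell}$ over feasible $\ell'$, which forces $\ell=\Lambda1\{Q_\ell>0\}$. Likewise a maximizer satisfies $\ell=\Lambda1\{-Q_\ell>0\}$. No $\ell$ satisfies both conditions when $\Lambda\not\equiv0$, so the interval is not a point.

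(d) I use a Blaschke factor, as in \citet{LR}. For real $c$ with $0<|c|<1$, the function $B(z)=(c-z)/(1-cz)$ has modulus one on the circle. Replacing $(\Theta,\kappa)$ by $(B\Theta,\kappa/B)$ leaves~\eqref{eq:moments} unchanged and adds $b_j(c-1/c)$ to $\Psi_{j,1}$. The number $c-1/c$ takes every nonzero real value.
\end{proof}

The next lemma provides the invertible models used for Theorems~\ref{t:pool} and~\ref{t:lag}.

\begin{lem}\label{l:alt}
Let $P_0$ be a benchmark with lag polynomial $A$, and let $\lambda$ be interior to $I_{j,h}$. There are real polynomials $d$ and $w$, with $d\neq0$ on $|z|\leq1$, that have the following property. For every $\sigma\in\{-1,1\}$ and every integer $M\geq0$, there is a model $P_{\sigma,M}\in\mathcal P_{2K_0^2}(M+p_0+\deg d)$ with response function $\Theta/d$ and $\Psi_{j,h}=\lambda$. It has the same $f_Z$ and $G$ as $P_0$, and the spectral density of $x$ is
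\begin{equation}
f_x+\sigma\bigl(z^MJ+z^{-M}J^*\bigr),\qquad J=\frac wd\,A^{-1}e_1e_2'(A^{-1})^*.\label{eq:alt}
\end{equation}
\end{lem}

\begin{proof}
In any Gaussian PVAR, $\Theta=A^{-1}e_1$ and $f_x^{-1}=A^*A$. Hence $a\equiv1$, $\Psi^\circ=\Psi$ and $R^2=|\kappa|^2/f_Z$. At a benchmark, $\Lambda$ is continuous and positive.

Let $\mathcal Q$ be the convex set of cosine polynomials $q$ with $1<q<1/R^2$. Any feasible $\ell$ equals $\tau\Lambda$ for an even function $\tau$ with values in $[0,1]$. Approximate $\tau$ in $L^1$ by even continuous functions with values in $(0,1)$, and then approximate $e^{\tau\Lambda}$ uniformly by cosine polynomials. This shows that $\{\log q:q\in\mathcal Q\}$ is dense in $L^1$ among the feasible $\ell$. The values $F_h(\log q)$ thus form an interval that is dense in $I_{j,h}$, and one of them equals $\lambda$.

For this $q$, the Fej\'er-Riesz theorem gives real polynomials $d$ and $w$ such that $|d|^2=q$ and $|w|^2=q-1$ on the circle, $\deg w\leq\deg d$, and $d\neq0$ on the closed disk. Then $d(0)/d=E_{-\log q}$.

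Define $P_{\sigma,M}$ by letting $y_t=A(L)(x_t-\mu)$ satisfy
\[
d(L)y_{1t}-\sigma w(L)y_{2,t-M}=\xi_{1t},\qquad y_{lt}=\xi_{lt}\quad(l\geq2).
\]
This is a VAR of the stated order, and its determinant $d\det A$ has no zero on the closed disk. The response to $\xi_{1t}$ is $\Theta/d$, so the normalized response is $\Psi E_{-\log q}$, whose $(j,h)$ coefficient is $\lambda$. Give the instrument the loadings $\kappa d$ and noise with density $f_Z(1-R^2q)>0$. Then $f_Z$ and $G$ are unchanged, and so is $\cov(W_t,Z_t)$. The squared coherence becomes $R^2q\geq1/K_0$.

Since $(1+|w|^2)/|d|^2=1$, the spectral density of $y_t$ is $I_m+\sigma(\varphi e_1e_2'+\bar\varphi e_2e_1')$ with $\varphi=z^Mw/d$. This proves~\eqref{eq:alt}. The eigenvalues of that density are at most $2$ and at least
\[
1-|\varphi|\geq\tfrac12(1-|\varphi|^2)=\frac1{2q}\geq\frac1{2K_0}.
\]
The eigenvalues of~\eqref{eq:alt} therefore lie in $[1/(2K_0^2),2K_0]$.
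\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pool}]
Take $P_{1,0}$ and $P_{-1,0}$ from Lemma~\ref{l:alt}. Their densities~\eqref{eq:alt} average to $f_x$, and both have the $f_Z$ and $G$ of $P_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lag}]
Matrix norms are Frobenius norms unless stated otherwise.

Step 1 (lower bound in (b)). Fix an interior point $\lambda$ of $I_{j,h}$. Take $P_{1,M}$ from Lemma~\ref{l:alt}, with $M=p-p_0-\deg d$ and the unit means of $P_0$. It belongs to $\mathcal P_K(p)$. The function $J$ is rational without poles on the circle, so its Fourier coefficient of order $r$ is $O(\rho^{|r|})$ for some $\rho<1$. By~\eqref{eq:alt}, the covariance matrices of the $T$ observations of one unit under $P_0$ and $P_{1,M}$ differ by a matrix $\Delta$ with $\|\Delta\|=O(T\rho^{M-T})$.

The covariance matrix under $P_0$ has eigenvalues bounded away from zero, because the joint spectral density of $(x,Z)$ is continuous and positive definite when $R^2<1$. The Kullback-Leibler divergence between the two Gaussian panels is therefore $O(N\|\Delta\|^2)$. It tends to zero since $(M-T)/\log T\to\infty$. By Pinsker's inequality, any sequence of valid sets has $\liminf P_0(\lambda\in\mathrm{CS})\geq1-\alpha$. The identity $\E_{P_0}|\mathrm{CS}|=\int P_0(\lambda\in\mathrm{CS})\,d\lambda$ \citep{Pratt} and Fatou's lemma give $\liminf\mathcal L_{NT}\geq(1-\alpha)|I_{j,h}|$.

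Step 2 (a valid set). Let $H=\lfloor(1-\varepsilon)T\rfloor$, taking $\varepsilon=1/2$ in case (b). Let $\gamma_r(P)$ be the autocovariance of $\zeta_{it}=(x_{it}',Z_{it})'$ at lag $r$, and let
\[
\hat\gamma_r=\frac1{N(T-r)}\sum_i\sum_{t\leq T-r}(\zeta_{i,t+r}-\bar\zeta_i)(\zeta_{it}-\bar\zeta_i)',\qquad 0\leq r\leq H,
\]
where $\bar\zeta_i$ is the time average. The spectral density of $\zeta_{it}$ is at most $2K$ times the identity.

The bias of each entry of $\hat\gamma_r$ consists of three covariances between averages over at least $\varepsilon T$ periods, so it is $O(1/T)$. The contribution of one unit to an entry is a Gaussian quadratic form whose matrix has squared norm at most $1/(T-r)$, so the variance of the entry is $O(1/(NT))$. Both bounds are uniform in $r$, $p$ and $P\in\mathcal P_K(p)$. By Markov's inequality, the true model belongs to
\[
\hat{\mathcal P}=\Bigl\{P\in\mathcal P_K(p):\ \sum_{r=0}^H\|\hat\gamma_r-\gamma_r(P)\|^2<T^{-1/2}\Bigr\}
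\]
with probability $1-O(T^{-1/2})$, uniformly. Let $\widehat{\mathrm{CS}}$ be the closed convex hull of $\{\Psi_{j,h}(P):P\in\hat{\mathcal P}\}$.

In $\mathcal P_K(p)$, the maximum principle shows that $\|\Theta\|$, $|\kappa|$ and the operator norm of $A$ are at most $\sqrt K$ on the disk. Since $A\Theta=e_1$ and $\cov(W_t,Z_t)=\kappa_0e_1'\Theta_0$,
\begin{equation}
\|\Theta(z)\|\geq K^{-1/2},\qquad|e_1'\Theta_0|\geq K^{-3/2}.\label{eq:unif}
\end{equation}
In particular $\widehat{\mathrm{CS}}\subset[-K^2,K^2]$. With $P_0$-probability tending to one, every $P\in\hat{\mathcal P}$ satisfies
\begin{equation}
\sum_{r=0}^H\|\gamma_r(P)-\gamma_r(P_0)\|^2\leq4T^{-1/2}.\label{eq:close}
\end{equation}
It remains to study arbitrary sequences $P_T\in\mathcal P_K(p)$ that satisfy~\eqref{eq:close}.

Step 3 (upper bound in (a)). Center the variables, let $X_t$ stack $p$ lags of $x_t$, and let $\Phi(P)$ be the $m\times mp$ matrix of reduced-form coefficients. Then
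\[
\E_{P_T}\bigl[(x_t-\Phi(P_0)X_t)X_t'\bigr]=\bigl(\Phi(P_T)-\Phi(P_0)\bigr)\E_{P_T}[X_tX_t'].
\]
The left side would be zero under $P_0$. Its blocks are obtained by applying a fixed filter of length $p_0+1$ to autocovariances at lags of absolute value at most $p\leq H$. By~\eqref{eq:close}, its norm is $O(T^{-1/4})$. Since $\E_{P_T}[X_tX_t']\geq I/K$, we get $\|\Phi(P_T)-\Phi(P_0)\|\to0$.

The vector $\cov(x_t,Z_t)=\kappa_0\Theta_0$ also converges, and hence so does $b$. The response at horizon $h$ is a polynomial in $b$ and the first $h$ coefficient matrices, so $\Psi_{j,h}(P_T)\to\Psi_{j,h}(P_0)$. Since $\widehat{\mathrm{CS}}$ is bounded, $\E_{P_0}|\widehat{\mathrm{CS}}|\to0$.

Step 4 (upper bound in (b)). The functions $\Theta^{(T)}$ and $\kappa^{(T)}$ of $P_T$ are analytic and uniformly bounded on the disk. Any subsequence has a further subsequence along which they converge, locally uniformly on the disk and weakly in $L^2$ on the circle, to limits $\tilde\Theta$ and $\tilde\kappa$. The limit $\tilde\Theta$ satisfies~\eqref{eq:unif}.

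Let $f_x$, $f_Z$ and $G$ refer to $P_0$. Each coefficient of $\Theta^{(T)}\kappa^{(T)}$ is a finite sum, because both series are one-sided. Hence~\eqref{eq:close} gives $\tilde\Theta\tilde\kappa=G$. For any vector $c$ of trigonometric polynomials, weak lower semicontinuity and~\eqref{eq:close} give
\[
\av{|c^*\tilde\Theta|^2}\leq\liminf\av{|c^*\Theta^{(T)}|^2}\leq\lim\av{c^*f_x^{(T)}c}=\av{c^*f_xc}.
\]
Such $c$ are dense in $L^2$, so $\tilde\Theta\tilde\Theta^*\leq f_x$. In the same way $|\tilde\kappa|^2\leq f_Z$. Thus $(\tilde\Theta,\tilde\kappa)$ is an admissible structure for $P_0$, and every limit point of $\Psi_{j,h}(P_T)$ lies in $I_{j,h}$.

It follows that $\limsup\E_{P_0}|\widehat{\mathrm{CS}}|\leq|I_{j,h}|$. For any $\alpha'\in(0,\alpha)$, replace $\widehat{\mathrm{CS}}$ by the empty set with probability $\alpha'$, independently of the data. The resulting set is valid for large $T$, so $\limsup\mathcal L_{NT}\leq(1-\alpha')|I_{j,h}|$. Let $\alpha'\uparrow\alpha$.
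\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cover}]
Let $\lambda=\Psi_{j,h}$ and $c'=e_j'C_h-\lambda e_1'\neq0$. Since $c'\Theta_0=0$, the process $c'\tilde x_t$ is white noise independent of the processes $\eta$ and $v$. Let $X_t$ stack the $p$ lags of $x_t$, and let $\Phi$ be the matrix of VAR coefficients. Note that $X_t$ is independent of $(\tilde x_t,Z_t)$. I use the standard fact that the sample autocovariances of a Gaussian ARMA process are consistent and jointly asymptotically normal \citep{Hannan}.

Step 1 (the numerator). After unit and period effects are removed, the data are $s_i-\bar s$ times the demeaned aggregate series. The within estimator is thus the least squares estimator of the aggregate VAR with an intercept. Its first-order expansion is a sample mean, so the half-panel jackknife has the same expansion. The moment $\hat\Gamma$ is its aggregate counterpart times the variance of the exposures. That factor cancels in the AR statistic, and I divide it out.

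Since $\E[X_tZ_t]=0$, estimating $\Phi$ has no first-order effect on $\hat\Gamma$. The numerator $\hat U=(e_j'\hat C_h-\lambda e_1')\hat\Gamma$ therefore satisfies
\[
\sqrt T\,\hat U=\frac1{\sqrt T}\sum_t(S_t^\Gamma+S_t^\Phi)+o_p(1),\qquad S_t^\Gamma=Z_t\,c'\tilde x_t,\quad S_t^\Phi=\tilde x_t'DX_t,
\]
where $D=[\partial(e_j'C_h\Gamma)/\partial\Phi]\,\E[X_tX_t']^{-1}$. Let $\sigma_\Gamma^2>0$ and $\sigma_\Phi^2$ be the variances of the two scores. Each score is serially uncorrelated, and the two are uncorrelated at the same date. Hence $\sqrt T\,\hat U$ converges in distribution to $N(0,\sigma_\Gamma^2+\sigma_\Phi^2+2\sigma_{\Gamma\Phi})$, where $\sigma_{\Gamma\Phi}=\sum_s\E[S_t^\Gamma S_s^\Phi]$.

Step 2 (the denominator). The estimated contribution of observation $(i,t)$ to the numerator is $\varpi_i\hat S_t-\hat U$. Here $\hat S_t$ is the sample analogue of $S_t^\Gamma+S_t^\Phi$, and the weights $\varpi_i\propto(s_i-\bar s)^2$ are bounded and average to one. The period-clustered variance, multiplied by $T$, converges in probability to $\sigma_\Gamma^2+\sigma_\Phi^2$.

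Both $\hat U$ and the time average of $\hat S_t$ are $O_p(T^{-1/2})$, so the unit-clustered variance of the numerator is $O_p(1/(NT))$. The whole matrix $\hat V_{\rm het}$ is $O_p(1/(NT))$. The eigenvalue correction is no larger than $\hat V_{\rm het}$ in operator norm, because the other two matrices are positive semidefinite. The AR statistic at the true value therefore converges in distribution to $\varrho\,\chi_1^2$, where
\[
\varrho=1+\frac{2\sigma_{\Gamma\Phi}}{\sigma_\Gamma^2+\sigma_\Phi^2}.
\]

Step 3 (the bound). Write $S_t^\Gamma=S_t^0+S_t^+$, where $S_t^0=(\kappa_0\eta_t+v_t)\,c'\tilde x_t$. Both $S_t^0$ and $S_t^\Phi$ are martingale differences with respect to the filtration generated by the shocks up to $t$ and the whole path of $v$. They are also uncorrelated at the same date, so $S^0$ contributes nothing to $\sigma_{\Gamma\Phi}$.

The process $S_t^+$ is serially uncorrelated, with variance at most $\vartheta\sigma_\Gamma^2$. The Cauchy-Schwarz inequality for the partial sums of $S^+$ and $S^\Phi$ gives $|\sigma_{\Gamma\Phi}|\leq\sqrt\vartheta\,\sigma_\Gamma\sigma_\Phi$. Hence $\varrho\leq1+\sqrt\vartheta$.

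Step 4 (sharpness). Let $\vartheta<1$; the case $\vartheta=1$ follows by taking limits. Let $\eta$ and $\nu$ be independent Gaussian white noises with unit variance. Take $0<\rho<1$, $\phi>1$ and $0<\kappa_0<1-\sqrt\vartheta$, and set
\[
Y_t=\rho Y_{t-1}+\phi\nu_{t-1}+\eta_t,\qquad W_t=Y_t+\gamma\nu_t,\qquad Z_t=\kappa_0\eta_t+\sqrt\vartheta\,\eta_{t+2}+v_t .
\]
Let $v$ be a moving average with density $1-|\kappa_0+\sqrt\vartheta z^2|^2>0$, so that the $Z_t$ are independent $N(0,1)$. Put
\[
V=\var(Y_t)=\frac{1+\phi^2}{1-\rho^2},\qquad\delta=\frac{\kappa_0}{\sqrt V},\qquad\gamma=\frac{\phi-\delta}\rho>0.
\]
Since $\nu_t=(W_t-Y_t)/\gamma$, the vector $x_t=(W_t,Y_t)'$ is a stable and invertible VAR(1). For $j=2$ and $h=1$ we have $\lambda=\rho$ and
\[
c'\tilde x_t=(\rho\eta_t+\phi\nu_t)-\rho(\eta_t+\gamma\nu_t)=\delta\nu_t.
\]
Moreover $\Gamma=\kappa_0\cov(x_{t-1},\eta_{t-1})$. Thus $X_t'\E[X_tX_t']^{-1}\Gamma$ is $\kappa_0$ times the projection of $\eta_{t-1}$ on $(Y_{t-1},\nu_{t-1})$, and that projection is $Y_{t-1}/V$. Therefore
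\[
S_t^\Gamma=\delta Z_t\nu_t,\qquad S_t^\Phi=\kappa_0\eta_tY_{t-1}/V,\qquad\sigma_\Gamma=\sigma_\Phi=\delta.
\]
By the formula for Gaussian fourth moments, $\E[S_t^\Gamma S_s^\Phi]=(\delta\kappa_0/V)\,\E[Z_t\eta_s]\,\E[\nu_tY_{s-1}]$. This is zero except at $s=t+2$, where it equals $\delta^2\sqrt\vartheta\,\phi/\sqrt V$. Hence
\[
\varrho=1+\sqrt\vartheta\,\phi\,\sqrt{\frac{1-\rho^2}{1+\phi^2}},
\]
which tends to $1+\sqrt\vartheta$ as $\rho\to0$ and $\phi\to\infty$.
\end{proof}

\end{document}
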